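# Descent Fields Suffice: Global Black-Box Optimization of Irregular Landscapes by Gradient and Hessian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learning methods fit a descent direction to function values instead of fitting the objective. EvoGrad² adds evolutionary weights and a Hessian correction in order to reach global minima, but its guarantees are local and assume a smooth objective. We show that only the descent direction has to be smooth. Suppose that a measurable function on $\mathbb R^n$ decreases at unit rate along an unknown smooth, 1-Lipschitz vector field, and that the field carries the starting ball to the minimum within time $L$. The function may be discontinuous, and its valleys may be curved and arbitrarily thin. We prove that its Gaussian smoothing, with the sampling radius as an additional penalized variable, has no spurious local minima below the starting level. Gradient and Hessian learning on ranks therefore finds the global minimum in time $\mathrm{poly}(n)e^{O(L)}$, from comparisons alone. If an adversary perturbs the values by up to $\delta$, Boltzmann selection finds it in time $\mathrm{poly}(n)e^{O(L+n\delta)}$. Both terms of the exponent are necessary for every algorithm. Earlier polynomial-time guarantees required either straight paths to the minimizer or a regular underlying objective.

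## 1 Introduction

Black-box optimization (BBO) is most needed on objectives that are discontinuous, rugged, or undefined on part of the domain. Explicit Gradient Learning (EGL) rests on the idea that a useful direction of descent can be much simpler than such an objective (Sarafian et al. 2020). Kfir et al. (2025) add evolutionary weights and a learned Hessian, and report that the resulting method, EvoGrad², is drawn toward global minima. Their analysis shows that the learned gradient approaches the true gradient of a smooth function as the radius shrinks. It does not cover the irregular landscapes that motivate the method.

This leaves a basic question. *If some smooth field of directions leads downhill to the global minimum, can the minimum be found in time polynomial in the dimension, however irregular the objective is?* Smoothing does not immediately settle the question, because the smoothed objective can increase along that field.

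We answer it positively and determine the cost.

- **No spurious minima.** The learned Hessian accounts for the failure of the learned gradient to follow the field. Its trace is the derivative with respect to the radius. A search that also adapts the radius cannot be trapped (Theorem 3.1 and Corollary 3.2).
- **Ranks are enough.** Weighting samples by their rank in a replay buffer gives global convergence from comparisons (Theorem 4.1).
- **Ruggedness.** Perturbations of size $O((\log n)/n)$, which can create any number of local minima, cost only a polynomial factor (Theorem 5.1).
- **Optimality.** The complexity of the class is $\exp(\Theta(L+n\delta))$ (Theorem 6.1). Grid search takes $\exp(O(nL))$ evaluations.

**Related works:** Two results are closest to ours.

Lee and Valiant (2016) minimize measurable star-convex functions in time $\mathrm{poly}(n,\log(1/\varepsilon))$. They need no regularity, but their cutting planes require the straight field $x^*-x$. They also observe that a blurred gradient can point the wrong way.

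Zhang, Liang and Charikar (2017) allow general vector fields and uniform perturbations in a hitting-time analysis of Langevin dynamics. Their running time depends on the regularity of the underlying objective. We use their method of deriving expansion from a vector field in Section 5.

Our results need neither straightness nor a regular objective. The price is a polynomial dependence on $1/\varepsilon$, which we show is unavoidable.

Belloni et al. (2015) tolerate errors of order $\varepsilon/n$ on convex functions, and Risteski and Li (2016) prove lower bounds for that problem. First-order methods for quasar-convex functions (Hinder, Sidford and Sohoni 2020) and for hidden convexity (Fatkhullin, He and Hu 2024) assume smoothness or bounded subgradients. Convergence results for evolution strategies include Touré, Auger and Hansen (2021), Gissler (2026) and Fornasier et al. (2026). To our knowledge, none gives a polynomial bound for the class studied here.

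Several of our tools have known origins. Theorem 3.1 is a pointwise Gaussian form of the commutator calculation of DiPerna and Lions (1989). Updating the radius through the Hessian trace appears in Gaussian homotopy (Iwakiri et al. 2022). Our buffer weights resemble flat-histogram methods (Wang and Landau 2001). The lower bounds adapt the hidden path of Aldous (1983) and the concentration argument of Risteski and Li.

**Organization:** Section 2 defines the landscapes and the estimator. Sections 3 and 4 treat the Hessian correction and the evolutionary weights. Section 5 treats ruggedness, Section 6 gives the lower bounds, and Section 7 gives applications. The appendix contains the algorithms and all proofs.

## 2 Background

**BBO:** An algorithm queries a Borel function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ at points of its choice. The value $\infty$ marks an infeasible point. Time counts queries and real arithmetic operations. Matrix norms are operator norms, and $a_+=\max(a,0)$.

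**Descent fields:** For $V\ge1$, call a $C^1$ field $v:\mathbb R^n\to\mathbb R^n$ *$V$-regular* if
$$\|Dv(x)\|\le1,\qquad \|v(0)\|\le V,\qquad \|Dv(x)-Dv(y)\|\le V\|x-y\|$$
for all $x,y$. The first condition fixes the unit of time. Write $\phi_t$ for the flow of $v$.

**Definition 2.1.** A Borel function $\ell:\mathbb R^n\to[0,\infty]$ is an *$(L,V)$-funnel* if $\ell\le L$ on the unit ball and some $V$-regular field satisfies
$$\ell(\phi_t x)\le(\ell(x)-t)_+\qquad\text{for all }x\in\mathbb R^n,\ t\ge0.\tag{1}$$
The *target* is the set $\{\ell=0\}$.

Condition (1) does not relate the values on different trajectories. In applications, $\ell$ is the logarithm of an optimality gap divided by $\varepsilon$, so $L=O(\log(1/\varepsilon))$. The algorithm knows $L$ and $V$ but nothing else about the field.

For the upper bounds we enlarge the parameters so that $V=e^L\ge n$ and $L$ exceeds a large absolute constant. A cost of $e^{O(L)}$ then means $(nV)^{O(1)}e^{O(L)}$ in the original parameters.

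**Gradient and Hessian learning:** Let $u:\mathbb R^n\to[0,B]$ be a Borel score computed from $f$. Let $X=m+\sigma z$ with $z\sim N(0,I)$. Minimize the second-order Taylor residual
$$\mathbb E\Big(u(X)-c-g^\top(X-m)-\tfrac12(X-m)^\top H(X-m)\Big)^2$$
over $c$, $g$ and symmetric $H$. Put $J=\mathbb E\,u(X)$. Orthogonality of the Hermite polynomials gives
$$g=\frac{\mathbb E[u(X)z]}{\sigma}=\nabla_mJ,\qquad H=\frac{\mathbb E[u(X)(zz^\top-I)]}{\sigma^2}=\nabla_m^2J.\tag{2}$$

This is a variant of the EvoGrad² loss. We use Gaussian samples, a free intercept and a freely fitted Hessian, and selection enters through the score $u$.

**Trust region:** The search state is $w=(m,s)\in\mathbb R^{n+1}$, with radius $\sigma=\sigma_0e^{-s}$. Write $X_w$ for a sample drawn in state $w$. The heat equation gives
$$\partial_sJ=-\sigma^2\operatorname{tr}H.\tag{3}$$

We confine the state by a logarithmic penalty. With $\gamma=10^{-4}$, let
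$$R(w)=\gamma\log\cosh s+\frac\gamma2\log\Big(1+\frac{\|m\|^2}{V^2}\Big),\qquad U=J+R,$$
and let $\mathcal W=\{R\le10L\}$. The base radius $\sigma_0$ and a tolerance $\eta$, both of size $e^{-O(L)}$, are fixed in Appendix A.

## 3 Gradient Learning with Hessian Corrections

Define the rate at which the hidden flow improves the current samples:
$$r(w)=-\frac{d}{dt}\,\mathbb E\,u(\phi_tX_w)\Big|_{t=0}.$$

**Theorem 3.1 (Hessian-Corrected Descent).** *For every Borel $u:\mathbb R^n\to[0,B]$ and every $V$-regular field, $r(w)$ exists and*
$$\big|\,r(w)+g^\top v(m)+\sigma^2\operatorname{tr}\big(H\,Dv(m)\big)\big|\le3BVn^{3/2}\sigma.$$

The error involves the regularity of the field and only the range of $u$. For a smooth score the Hessian term vanishes with $\sigma$. For an irregular score, $H$ can have size $\sigma^{-2}$, and the term can reverse the sign of $g^\top v$.

The matrix $Dv(m)$ is unknown. At a local minimum in $m$, however, $H$ is essentially positive semidefinite. The unknown term is then bounded by $\sigma^2\operatorname{tr}H$. By (3), this quantity is small when the radius is stationary too.

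**Corollary 3.2 (No Spurious Minima).** *Let $B\le16L$. Suppose that $w\in\mathcal W$ satisfies*
$$\|\nabla U(w)\|\le\eta,\qquad\nabla_m^2U(w)\succeq-I.\tag{4}$$
*Then $r(w)\le6\gamma$. If moreover $u=\min(\ell,16L)$ for a funnel $\ell$, and $U(w)\le8L$, then $X_w$ lies in the target with probability at least $0.49$.*

For this score $U(0)\le2L$. Thus every local minimum of $U$ below the starting level yields a global minimizer of $\ell$.

## 4 Gradient Learning with Evolutionary Weights

A user may not know the transformation that turns the objective into a funnel. Say that $f$ is *ordered by* $\ell$ if
$$\ell(x)<\ell(y)\ \Longrightarrow\ f(x)<f(y).$$

We learn a suitable transformation from a replay buffer $x_0,\dots,x_k$, where $k\le K$, by scoring each point according to its rank:
$$u_k(x)=3L\,\mathbf 1\{f(x)>f(x_0)\}+\frac LK\sum_{j=1}^k\mathbf 1\{f(x)>f(x_j)\}.\tag{5}$$
Algorithm 1 descends $U$ with the learned gradient and Hessian until (4) holds. It then adds one sample to the buffer and starts again.

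**Theorem 4.1 (Global Convergence from Ranks).** *Let $f$ be ordered by an $(L,V)$-funnel. With probability at least $2/3$, Algorithm 1 returns a point of the target in time $(nV)^{O(1)}e^{O(L)}$. It accesses $f$ only through comparisons.*

A descent can stop only at levels of $\ell$ where the buffer is sparse. There is limited room for such levels in $(0,L]$, so eventually a sample has level zero.

## 5 Rugged Landscapes

Suppose now that we observe the values of a function $f$ with $|f-\ell|\le\delta$, where $f=\infty$ exactly when $\ell=\infty$. Such an $f$ can have many strict local minima. Algorithm 2 mutates the center and the radius together. It accepts a mutation with a Boltzmann weight, at inverse temperature of order $n$.

**Theorem 5.1 (Rugged Funnels).** *Let $\ell$ be an $(L,V)$-funnel, and let $|f-\ell|\le\delta$ for a known $\delta\le1$. With probability at least $2/3$, Algorithm 2 evaluates a point of the target in time*
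$$(nV)^{O(1)}e^{O(L+n\delta)}.$$
*Its output then satisfies $\ell\le2\delta$.*

## 6 Lower Bounds

**Theorem 6.1 (Optimality).** *Let $n$ be sufficiently large, $2\log n\le L\le n$ and $0\le\delta\le1$. Suppose that a randomized algorithm returns a point with $\ell\le2\delta$, with probability at least $2/3$, whenever $f$ is within $\delta$ of an $(L,1)$-funnel $\ell$. Then its worst-case number of evaluations is at least*
$$\max\Big\{e^{L/48}-3,\ \tfrac23e^{n\delta/12}-1\Big\}.$$

With Theorem 5.1, this shows that both the time and the query complexity are $\exp(\Theta(L+n\delta))$ in this range. For $L=\Theta(\log n)$, polynomial-time optimization is possible exactly when $\delta=O((\log n)/n)$.

## 7 High Dimensional Applications

**Corollary 7.1.** *Let $F$ be Borel with finite infimum $F^*$, and let $F-F^*\le1$ on the unit ball. Suppose that for some $V$-regular field and a known $\Lambda\ge1$,*
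$$F(\phi_tx)-F^*\le e^{-t/\Lambda}\big(F(x)-F^*\big)\qquad\text{for all }x,\ t\ge0.\tag{6}$$
*Let $0<\varepsilon\le1/2$. With probability at least $2/3$, a point with $F\le F^*+4\varepsilon$ can be found in time $(nV)^{O(1)}\varepsilon^{-O(\Lambda)}$. It suffices to have either exact comparisons or values with adversarial error at most $\varepsilon/(n\Lambda)$.*

The following classes satisfy (6), with no continuity assumption on $F$.

**Star-convex functions:** Take $v(x)=x^*-x$ and $\Lambda=1$.

**Curved and spiral valleys:** Suppose that the gap contracts by $e^{-t}$ under $x\mapsto x^*+e^{-tA}(x-x^*)$, for an unknown matrix $A$. Then any $\Lambda\ge\max(1,\|A\|)$ works. For example, in the coordinates $p=x_1-1$ and $q=x_2-2x_1+1$, the Rosenbrock function is $p^2+100(q-p^2)^2$. It contracts under $(p,q)\mapsto(e^{-t}p,e^{-2t}q)$.

**Hidden star-convexity:** Let $F=G\circ\Psi$, where $G$ is star-convex about $y^*$ and $\Psi$ is an unknown diffeomorphism. The corollary applies whenever $\Lambda^{-1}(D\Psi)^{-1}(y^*-\Psi)$ is $V$-regular.

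**Irregular factors and hidden constraints:** Inequality (6) survives multiplication of the gap by any positive Borel function that is constant on trajectories. It also survives setting $F=\infty$ outside a forward-invariant Borel set that contains the unit ball.

The power of $1/\varepsilon$ cannot be replaced by a polylogarithm. For a funnel $\ell$, the function $F=(e^\ell-1)/(e^L-1)$ satisfies (6) with $\Lambda=1$. The first construction in Appendix B.4 therefore forces $\Omega(\varepsilon^{-1/48})$ evaluations at $\varepsilon=e^{-L}$.

## 8 Conclusion

One smooth descent field is enough for global optimization in time polynomial in the dimension, whatever the regularity of the objective. The learned Hessian makes this possible: it measures how smoothing distorts descent, and its trace controls the radius.

Our exponents contain large constants that we have not optimized. The theorems concern the algorithms below, not the published EvoGrad² implementation. We do not know whether ranks alone can tolerate perturbations of order $1/n$. We also do not know whether a cost polynomial in $L$ is possible for all affine fields.

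## Appendix A: Full Algorithms

**Parameters:** The letters $C,C_0,C_1,C_2$ denote absolute constants. On $\mathcal W$ we have $|s|\le10L/\gamma+1$ and $\|m\|\le Ve^{10L/\gamma}$. Choose $\sigma_0=e^{-C_0L}$ so that
$$\sigma\le\gamma e^{-10L}\quad\text{on }\mathcal W.\tag{7}$$
Put
$$\bar v(w)=(v(m),1),\qquad S=\frac{v(X_w)^\top z}{\sigma}-\operatorname{div}v(X_w).$$

Choose $\Gamma=e^{C_1L}\ge e^L$ to bound the following quantities on $\mathcal W$:

- $\|\bar v\|$ and $(\mathbb ES^2)^{1/2}$, for every $V$-regular field;
- the first three derivatives of $J$ and of $U$, for every Borel score with values in $[0,16L]$.

This is possible because $\|v(x)\|\le V+\|x\|$, and because differentiating the Gaussian density bounds the derivatives of $J$ by $L\,\mathrm{poly}(n)\sigma^{-3}$. Set
$$\eta=\frac\gamma\Gamma,\qquad\rho=\frac{\gamma^2}{16L^2\Gamma^3},\qquad K=\Big\lceil\frac{4L}\rho\Big\rceil,$$
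$$\beta=C_2n,\qquad\tau=\frac1{\beta\Gamma\sqrt{n+1}},\qquad T=\big\lceil\beta^3\Gamma^7e^{2\beta\delta}\big\rceil.$$
The constant $C_2\ge4/\gamma$ is chosen large in terms of $C_1$. The absolute lower bound on $L$ is chosen last.

**Algorithm 1 (Rank-Weighted Gradient and Hessian Learning).**

1. Draw 120 points from $N(0,\sigma_0^2I)$, and let $x_0$ be the worst.
2. For $k=0,\dots,K-1$, use the score (5), set $w=0$, and do the following.
   - **Learn.** Using sample averages in (2) and (3), estimate $\nabla U$ to accuracy $\eta/4$ and $\nabla_m^2U$ to accuracy $1/4$.
   - **Gradient step.** If the estimated gradient has norm at least $\eta/2$, move a distance $\eta/(4\Gamma)$ against it and return to Learn.
   - **Hessian step.** Otherwise, if the estimated Hessian has an eigenvalue at most $-1/2$, move $m$ a distance $1/(4\Gamma)$ along its eigenvector and return to Learn.
   - **Store.** Otherwise, draw $X_w$ until $f(X_w)\le f(x_0)$, and store it as $x_{k+1}$.
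3. Return the best of $x_0,\dots,x_K$.

**Algorithm 2 (Boltzmann Selection).** Let $\tilde U$ be the function $U$ for the score obtained by clipping $f$ to $[0,16L]$. Let $q$ be the density $\prod_i\tau^{-1}\cos^2(\pi\xi_i/2\tau)$ on $[-\tau,\tau]^{n+1}$.

1. Draw $w$ uniformly from $\mathcal S=\{\|m\|\le\frac12,\ |s|\le1\}$.
2. Repeat $T+1$ times:
   - Draw $\xi\sim q$.
   - Estimate $\tilde U(w)$ and $\tilde U(w+\xi)$, each from $\lceil(10^4\beta LT)^2\rceil$ fresh samples.
   - Using these estimates, move to $w+\xi$ with probability $\frac12\min\{1,e^{-\beta(\tilde U(w+\xi)-\tilde U(w))}\}$.
3. Return the best point evaluated.

## Appendix B: Theoretical Analysis

### B.1 Hessian-Corrected Descent

*Proof of Theorem 3.1.* Let $p$ be the density of $X=X_w$. A change of variables gives
$$\mathbb E\,u(\phi_tX)=\int u(y)\,p(\phi_{-t}y)\det D\phi_{-t}(y)\,dy.$$
By Liouville's formula, the $t$-derivative of the factor multiplying $u$ is
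$$-\operatorname{div}(pv)(\phi_{-t}y)\,\det D\phi_{-t}(y).$$
Since $v$ is globally Lipschitz, this has Gaussian decay in $y$, locally uniformly in $t$. We may therefore differentiate under the integral. As $S=-\operatorname{div}(pv)(X)/p(X)$, we obtain
$$\frac d{dt}\,\mathbb E\,u(\phi_tX)=\mathbb E[u(\phi_tX)\,S].\tag{8}$$

Let $A=Dv(m)$. Taylor expansion of $v$ gives
$$S=\frac{v(m)^\top z}\sigma+z^\top Az-\operatorname{tr}A+e,\qquad|e|\le\tfrac12V\sigma\|z\|^3+nV\sigma\|z\|.$$
We have $\mathbb E\|z\|^3\le(3n^2)^{3/4}$ and $\mathbb E\|z\|\le\sqrt n$, so $\mathbb E|e|\le3Vn^{3/2}\sigma$. Substitute this expansion into (8) at $t=0$ and use (2). ∎

**Lemma B.1.** *Let $B\le16L$ and $M(m)=I+\frac12(Dv(m)+Dv(m)^\top)$. Then $0\preceq M\preceq2I$, and on $\mathcal W$,*
$$r\le-\bar v^\top\nabla U-\sigma^2\operatorname{tr}(MH)+4\gamma.\tag{9}$$
*If $u=\min(\ell,B)$ for a funnel $\ell$, then also*
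$$r(w)\ge\Pr\big(0<\ell(X_w)<B\big).\tag{10}$$

*Proof.* The bounds on $M$ follow from $\|Dv\|\le1$. By (7), the error in Theorem 3.1 is at most $\gamma$. By (3),
$$g^\top v+\sigma^2\operatorname{tr}(H\,Dv)=\bar v^\top\nabla J+\sigma^2\operatorname{tr}(MH).$$
Moreover,
$$|\bar v^\top\nabla R|\le\gamma+\gamma\,\frac{\|m\|(V+\|m\|)}{V^2+\|m\|^2}\le3\gamma.$$
Since $J=U-R$, this proves (9).

For (10), the quotient $(u(x)-u(\phi_tx))/t$ is nonnegative for every $x$ and $t>0$. It is at least 1 when $t\le\ell(x)<B$. Apply Fatou's lemma as $t\downarrow0$. ∎

*Proof of Corollary 3.2.* Since $\nabla_m^2R\preceq\gamma I$, condition (4) gives $H\succeq-2I$. Hence
$$-\sigma^2\operatorname{tr}(MH)\le4n\sigma^2\le\gamma.$$
Also $|\bar v^\top\nabla U|\le\Gamma\eta=\gamma$. Thus (9) gives $r\le6\gamma$.

If $u=\min(\ell,16L)$ and $U\le8L$, Markov's inequality gives $\Pr(\ell(X_w)\ge16L)\le1/2$. By (10), the target has probability at least $1/2-6\gamma$. ∎

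### B.2 Convergence from Ranks

*Proof of Theorem 4.1.*

**Initialization.** With probability at least $0.99$, all 120 initial points lie in the unit ball, so $\ell(x_0)\le L$. By exchangeability, a fresh sample in state $w=0$ is strictly worse than $x_0$ with probability at most $1/121$. With probability at least $0.95$, the conditional probability of this given $x_0$ is therefore at most $1/6$. Assume both events.

In every round we then have $U(0)\le3L/6+L=3L/2$.

**The descents terminate.** Suppose that the estimates are accurate. A gradient step decreases $U$ by at least
$$\frac\eta{4\Gamma}\cdot\frac\eta4-\frac\Gamma2\Big(\frac\eta{4\Gamma}\Big)^2=\frac{\eta^2}{32\Gamma}.$$
A Hessian step, of length $t=1/(4\Gamma)$, changes $U$ by at most
$$\eta t-t^2/8+\Gamma t^3/6\le-t^2/24.$$

These Taylor bounds apply because $R$ is $2\gamma$-Lipschitz, so every step from $\{U\le3L/2\}$ stays in $\mathcal W$. Since $U\ge0$, each descent stops within $e^{O(L)}$ steps. Its final state satisfies (4) and $U\le3L/2$. By Corollary 3.2 and (5), at that state
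$$r(w)\le6\gamma,\qquad\Pr\big(f(X_w)\le f(x_0)\big)\ge\tfrac12.\tag{11}$$

The estimators have second moments $e^{O(L)}$. By Chebyshev's inequality, $e^{O(L)}$ samples per estimate make all estimates accurate with probability at least $0.99$. By (11), a cap of $200K$ draws over all Store steps adds at most $0.01$ to the failure probability. We abort when a step or draw limit is exceeded, so the time is always $e^{O(L)}$.

**New levels rarely lie near old ones.** Consider round $k$, and suppose that none of $x_0,\dots,x_k$ is in the target.

Each indicator in (5) is nonincreasing along the flow. Indeed, $f$ strictly decreases from any point with $0<\ell<\infty$. The indicators all vanish on the forward-invariant target, and they all equal one where $\ell=\infty$.

Suppose that $\ell(x)>0$ and $|\ell(x)-\ell(x_j)|<\rho$. Applying (1) at $x$ and at $\phi_{-\rho}x$ gives
$$\ell(\phi_\rho x)<\ell(x_j)<\ell(\phi_{-\rho}x).$$
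Writing $u=u_k$, we conclude that for every $x$,
$$u(\phi_{-\rho}x)-u(\phi_\rho x)\ge\frac LK\,\mathbf 1\{\ell(x)>0\}\;\#\{1\le j\le k:|\ell(x)-\ell(x_j)|<\rho\}.\tag{12}$$

Let $X$ be a sample from the final state of the round. For each $t$, the difference $\Delta_t=u(\phi_tX)-u(X)$ has a constant sign. Hence (8) gives
$$\mathbb E|\Delta_t|\le4L\Gamma|t|,\qquad\mathbb E\Delta_t^2\le16L^2\Gamma|t|.$$
For $|t|\le\rho$, Cauchy–Schwarz yields
$$|\mathbb E[\Delta_tS]|\le4L\Gamma^{3/2}\rho^{1/2}=\gamma.$$
So the derivative in (8) is within $\gamma$ of $-r(w)$ throughout $[-\rho,\rho]$. By (11), the left side of (12) has expectation at most $14\gamma\rho$. Conditioning on acceptance in the Store step at most doubles this expectation.

**Counting pairs.** Let $Z$ count the pairs $1\le j<k\le K$ with $|\ell(x_j)-\ell(x_k)|<\rho$. Count a pair only if all estimates before $x_k$ were accurate and none of $x_0,\dots,x_k$ is in the target. Summing over the rounds gives
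$$\mathbb EZ\le28\gamma\rho K^2/L.$$

Suppose that the algorithm completes with accurate estimates and misses the target. Then all $K$ levels lie in $(0,L]$. Cover this interval by at most $2L/\rho$ half-open bins of width $\rho$. Cauchy–Schwarz gives
$$Z\ge\frac12\Big(\frac{K^2\rho}{2L}-K\Big)\ge\frac{K^2\rho}{8L}.$$
By Markov's inequality, this has probability at most $224\gamma<0.03$.

The total failure probability is at most $0.11$. If the buffer contains a target point, then its best point is in the target, because $f$ is ordered by $\ell$. ∎

### B.3 Convergence on Rugged Landscapes

In this subsection $B=16L$ and $u=\min(\ell,B)$, so $|\tilde U-U|\le\delta$. Consider the measures with densities
$$\mu=e^{-\beta U},\qquad\tilde\mu=e^{-\beta\tilde U},$$
and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Define
$$\mathcal G=\{w:\ U(w)<8L,\ \Pr(\ell(X_w)=0)<\tfrac14\}.$$
Let $\mathcal G^+$ be its closed neighborhood of radius $1/(\beta\Gamma)$. This is a compact subset of $\mathcal W$.

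The probability in (10) exceeds $1/4$ on $\mathcal G$. It is itself a smoothed indicator, so its gradient is bounded by $\Gamma$. Consequently
$$r\ge\tfrac14-\tfrac1\beta\ge\tfrac15\quad\text{on }\mathcal G^+.$$

**Lemma B.2 (No Bottlenecks).** *Every $C^1$ function $h$ supported in $\mathcal G^+$ satisfies*
$$\|h\|_\mu\le20\Gamma\,\|\nabla h\|_\mu.$$

*Proof.* Multiply (9) by $h^2$ and integrate against $\mu$. Integration by parts in the first term gives
$$-\int\bar v^\top\nabla U\,h^2\,d\mu=-\frac1\beta\int\big(h^2\operatorname{div}v+2h\,\bar v^\top\nabla h\big)d\mu\le\frac n\beta\|h\|_\mu^2+\frac{2\Gamma}\beta\|h\|_\mu\|\nabla h\|_\mu.$$

The matrix $M$ is Lipschitz, with $\|\operatorname{div}M\|\le nV$ almost everywhere. Integrating the second term by parts in $m$ gives
$$-\int\sigma^2\operatorname{tr}(MH)h^2d\mu=\int\sigma^2\Big(h^2g^\top\operatorname{div}M+2h\,g^\top M\nabla_mh-\beta h^2g^\top M(g+\nabla_mR)\Big)d\mu.$$

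The term quadratic in $g$ is large, but it has the favorable sign. Indeed, $0\preceq M\preceq2I$ implies
$$-g^\top M(g+\nabla_mR)\le\tfrac14\nabla_mR^\top M\nabla_mR\le\gamma^2/2.$$
We also have $\|g\|\le B/\sigma$. By (7) and the lower bound on $L$,
$$\sigma BnV\le\gamma,\qquad4\sigma B\le1,\qquad\beta\sigma^2\le1.$$
The second term is therefore at most $2\gamma\|h\|_\mu^2+\|h\|_\mu\|\nabla h\|_\mu$. Altogether,
$$\Big(\frac15-6\gamma-\frac n\beta\Big)\|h\|_\mu^2\le\Big(1+\frac{2\Gamma}\beta\Big)\|h\|_\mu\|\nabla h\|_\mu.$$
The coefficient on the left is at least $1/10$, and the one on the right is at most $2\Gamma$. ∎

*Proof of Theorem 5.1.* We first analyze the chain $(w_t)$ that uses exact values of $\tilde U$. Its kernel $\Pi$ is lazy and reversible with respect to $\tilde\mu$.

**Spectral bound.** Let $h\in L^2$ vanish outside $\mathcal G$, and put
$$\mathcal D=\iint\big(h(w+\xi)-h(w)\big)^2q(\xi)\,d\xi\,d\mu(w).$$
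The convolution $\bar h=h*q$ is $C^1$ and is supported in $\mathcal G^+$. The density $q$ is symmetric and satisfies
$$\int\nabla q=0,\qquad\int\frac{\|\nabla q\|^2}q=\frac{(n+1)\pi^2}{\tau^2}.$$
Cauchy–Schwarz therefore gives
$$\|h-\bar h\|_\mu^2\le\mathcal D,\qquad\|\nabla\bar h\|_\mu^2\le\frac{(n+1)\pi^2}{\tau^2}\,\mathcal D.$$
Applying Lemma B.2 to $\bar h$, we get $\|h\|_\mu^2\le C\beta^2\Gamma^6\mathcal D$.

A proposal with an endpoint in $\mathcal G$ changes $\beta U$ by at most 1. Hence
$$\begin{aligned}\langle h,(I-\Pi)h\rangle_{\tilde\mu}&=\frac14\iint\big(h(w+\xi)-h(w)\big)^2q(\xi)\min\{\tilde\mu(w),\tilde\mu(w+\xi)\}\,d\xi\,dw\\&\ge\tfrac14e^{-1-\beta\delta}\,\mathcal D\ \ge\ \lambda\|h\|_{\tilde\mu}^2,\end{aligned}$$
where $\lambda=e^{-2\beta\delta}/(C\beta^2\Gamma^6)$. The kernel killed outside $\mathcal G$ is positive semidefinite by laziness. Its operator norm is thus at most $1-\lambda$.

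**The chain leaves $\mathcal G$.** On $\mathcal S$, a sample leaves the unit ball with probability at most $4n\sigma^2$. So $U\le2L$ on $\mathcal S$, and the initial law has density at most
$$W=e^{\beta(2L+\delta)}/\operatorname{vol}\mathcal S$$
with respect to $\tilde\mu$. By invariance, the same bound holds at every later time.

Since $\beta\gamma\ge4n$, polar coordinates give
$$\frac{\int e^{-\beta R/2}\,dw}{\operatorname{vol}\mathcal S}\le\frac{(2V)^n}2\int_{\mathbb R}\frac{ds}{\cosh^2s}\int_0^\infty\frac{nt^{n-1}\,dt}{(1+t^2)^n}\le2(2V)^n\le e^{3nL}.\tag{13}$$
It follows that $W\tilde\mu(\mathcal G)\le e^{4\beta L}$. Since $\lambda T\ge5\beta L$,
$$\Pr(w_0,\dots,w_T\in\mathcal G)\le W\tilde\mu(\mathcal G)(1-\lambda)^T\le e^{-\beta L}\le0.01.$$

**It leaves toward the target.** On $\{U\ge8L\}$ we have $U\ge4L+R/2$. By (13) and $4\delta\le L$,
$$\Pr\big(U(w_t)\ge8L\text{ for some }t\le T\big)\le(T+1)\,e^{-2\beta L+2\beta\delta+3nL}\le3\beta^3\Gamma^7e^{(3n-\beta)L}.$$
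This is at most $0.01$ when $C_2$ is large enough. Thus, with probability at least $0.98$, the chain visits a state whose samples lie in the target with probability at least $1/4$.

**Sampling error.** The acceptance probability is $\beta$-Lipschitz in the difference of the two values of $\tilde U$. With $N$ samples per value, the mean absolute error of that difference is at most $2B/\sqrt N$. Couple the algorithm and the exact chain through common proposals and acceptance variables. They separate with probability at most
$$2\beta B(T+1)/\sqrt N\le0.01.$$
At the first state with target probability at least $1/4$, the fresh samples all miss the target with probability at most $(3/4)^N\le0.01$.

The total time is $e^{6\beta\delta+O(L)}$. A target point has $f\le\delta$, so the best evaluated point has $\ell\le2\delta$. ∎

### B.4 Lower Bounds

*Proof of Theorem 6.1.* We count the output as one more query. It suffices to give random instances that are hard for every deterministic algorithm. We use the spherical cap bound (Ball 1997, Lemma 2.2): if $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then
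$$\Pr(\theta^\top e\ge c)\le e^{-kc^2/2}\qquad(0\le c\le\tfrac12).\tag{14}$$

**First construction: a winding valley.** Here $f=\ell$. Put
$$k=n-2,\qquad P=L/3,\qquad\alpha=e^{-P/4},\qquad N=\lfloor e^{P/16}\rfloor.$$
Write $x=(p,y)\in\mathbb R^2\times\mathbb R^k$, and let $p_c=(3,0)$. The solid torus
$$\mathcal T=\{2\le\|p-p_c\|\le4,\ \|y\|\le1\}$$
contains the unit ball. Define the phase $\vartheta=\frac P{2\pi}\arg(p-p_c)\in[0,P)$.

Let $\theta_0=0$, and let $\theta_1,\dots,\theta_N$ be independent uniform unit vectors in $\mathbb R^k$. Define a path $Y$ with $Y(j/N)=\theta_j$. Between consecutive knots, interpolate along the segment by a fixed smooth step that is constant near its endpoints. Put $Y=\theta_N$ on $[1,P]$.

Let $\chi(p)\in[0,1]$ be a fixed smooth cutoff, equal to 1 on $2\le\|p-p_c\|\le4$ and supported in $1\le\|p-p_c\|\le5$. The field rotates $p$ about $p_c$ with period $P$, and has
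$$\dot y=-\tfrac12y+\alpha\,\chi(p)\,e^{-\vartheta/2}\,Y'(\vartheta).$$
The forcing term is smooth. It and its first two derivatives have size $O(\alpha N^3P^2)=o(1)$ as $L\to\infty$. So the field is 1-regular, and $\mathcal T$ is forward invariant.

On $\mathcal T$, put $\hat y=e^{\vartheta/2}y/\alpha$ and $\zeta=\hat y-Y(\vartheta)$. During a lap, $\zeta$ is constant. At the end of a lap,
$$\hat y\mapsto\alpha^2\hat y,\qquad\zeta\mapsto\alpha^2(\zeta+\theta_N).$$
Define nested subsets of $\mathcal T_3=\mathcal T$ by
$$\mathcal T_2=\Big\{\|\hat y\|\le\frac{1+\vartheta}\alpha\Big\},\qquad\mathcal T_1=\Big\{\|\zeta\|\le\frac1{10}\Big\},\qquad\mathcal T_0=\Big\{\|\zeta-\alpha^2\theta_N\|\le\frac{\alpha^2}{10}\Big\}.$$
Each set is forward invariant during a lap. For $\mathcal T_2$, this uses $\|Y'\|\le1/\alpha$. At the end of a lap, $\mathcal T_i$ maps into $\mathcal T_{i-1}$ for $i=1,2,3$. For $i=2$, this uses $\alpha(1+P)\le1/10$.

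Therefore
$$\ell=\begin{cases}0&\text{on }\mathcal T_0,\\ iP-\vartheta&\text{on }\mathcal T_i\setminus\mathcal T_{i-1},\quad i=1,2,3,\\ \infty&\text{outside }\mathcal T\end{cases}$$
is an $(L,1)$-funnel.

Consider a decoy oracle for at most $N-1$ queries. It answers query $t$ by the same formula, with $\mathcal T_0$ replaced by the empty set and $\mathcal T_1$ replaced by $\mathcal T_1\cap\{\vartheta<t/N\}$. This answer depends only on $\theta_1,\dots,\theta_t$. In the decoy run, query $t$ is thus independent of $\theta_t,\dots,\theta_N$. Its true answer can differ only in two cases.

1. *The query lies in $\mathcal T_1$ and has $\vartheta\ge t/N$.* Given the query, $Y(\vartheta)$ is rotation invariant. It has norm at least $1/2$ unless the two adjacent knots have inner product below $-1/2$. When its norm is at least $1/2$, the condition $\|\hat y-Y\|\le1/10$ forces the cosine of the angle between these vectors to be at least $1/2$. By (14), this case has probability at most $2e^{-k/8}$.
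2. *The query lies in $\mathcal T_0$ and has $\vartheta<t/N$.* Here $\zeta$ is independent of $\theta_N$. By (14), this case has probability at most $e^{-k/8}$.

Since $L\le n$, the two runs agree except with probability $3Ne^{-k/8}=o(1)$. Every decoy answer is at least $P-1>2\ge2\delta$. So $N-1$ queries, including the output, do not suffice. This proves the first bound.

**Second construction: a hidden cone.** The second bound is trivial for $\delta<1/n$, so assume $\delta\ge1/n$. Let $\theta$ be a uniform unit vector in $\mathbb R^n$, and take the 1-regular field $v(x)=\theta-x$. Put
$$\kappa^2=\delta/6,\qquad a=\theta^\top x,\qquad Q=\|x\|^2-a_+^2.$$
The cone $\mathcal C=\{a>\kappa\|x\|\}$ is convex and contains $\theta$, so it is forward invariant.

Set $f=\ell=0$ on $\mathcal C$. Outside $\mathcal C$, let
$$\ell=4+\log(1+Q/\kappa^2)-2\bar a,\qquad f=4+\log(1+\|x\|^2/\kappa^2),$$
where $\bar a$ is $a$ clipped to $[-2\kappa^2,2\kappa^2]$. There we have $(1-\kappa^2)\|x\|^2\le Q\le\|x\|^2$. Hence, outside $\mathcal C$,
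$$|f-\ell|\le-\log(1-\kappa^2)+4\kappa^2\le\delta,\qquad\ell>3.$$
On the unit ball, $\ell\le5+\log(1+6n)\le L$.

Along the flow, $\dot a=1-a$ and $\dot Q=-2Q-2(-a)_+$. Both nonconstant terms of $\ell$ are therefore nonincreasing. Outside $\mathcal C$, one of them decreases at rate at least 1:

- If $Q\ge\kappa^2$, the logarithm decreases at rate at least $2Q/(Q+\kappa^2)\ge1$.
- If $Q<\kappa^2$ and $a\le-\kappa^2$, it decreases at rate at least $-2a/(2\kappa^2)\ge1$.
- Otherwise $-\kappa^2<a<2\kappa^2$, and $-2\bar a$ decreases at rate $2(1-a)\ge1$.

Thus $\ell$ is an $(L,1)$-funnel.

Until a query lands in $\mathcal C$, the answers do not depend on $\theta$. By (14), a fixed point lies in $\mathcal C$ with probability at most $e^{-n\delta/12}$. Success requires a point of $\mathcal C$, so a union bound proves the second bound. ∎

### B.5 Applications

*Proof of Corollary 7.1.* For any $b\in[F^*,F^*+\varepsilon]$, inequality (6) implies
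$$F(\phi_tx)-b\le e^{-t/\Lambda}(F(x)-b).$$
Hence
$$\ell=\Lambda\log\max\{1,(F-b)/\varepsilon\}$$
is a $(\Lambda\log(1/\varepsilon),V)$-funnel, and its target lies in $\{F\le F^*+2\varepsilon\}$. The function $F$ is ordered by $\ell$, so Theorem 4.1 proves the claim for comparisons.

The map from $F$ to $\ell$ is $(\Lambda/\varepsilon)$-Lipschitz. Applying it to the perturbed values gives an oracle with $\delta\le1/n$. One evaluation at the origin locates $F^*$ in an interval of length at most 2. A grid of $O(1/\varepsilon)$ guesses therefore contains a valid $b$.

Run Algorithm 2 for every guess, and return the evaluated point with the least observed value of $F$. With probability at least $2/3$, some evaluated point has $F\le F^*+2\varepsilon$. The returned point then has $F\le F^*+4\varepsilon$. ∎
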